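# Majority and Threshold Functions Are the Most Discriminative for Opposite Correlations at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Watanabe, and Yu asked which Boolean function $f$ maximizes the Kullback–Leibler divergence between the laws of $(f(X^n),Y^n)$ under two correlations $\rho_0$ and $\rho_1$. For correlations of opposite signs, they left the problem without a candidate. We fix $\rho_0\in(-1,1)$, assume $\rho_0\rho_1\le0$, and study small values of the noise $\varepsilon=(1-|\rho_1|)/2$. For odd $n\ge3$ and $\varepsilon\le n^{-C}$, where $C$ depends only on $\rho_0$, we prove that majority is the unique maximizer up to negations. When $n\to\infty$ and $\varepsilon\to0$ at any relative rate, we determine the maximum within a factor $1+o(1)$, both for one function and for two, and show that threshold functions attain it asymptotically. If moreover $\varepsilon\sqrt n\to\infty$, both maxima are of order $1/\varepsilon$, whereas level-$k$ functions give at most $\ln(1/\varepsilon)$. In this last regime, majority is asymptotically optimal for the one function problem if and only if $|\rho_0|\le r^\star\approx0.538$. Beyond $r^\star$, a biased threshold beats every unbiased function by a constant factor.

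## I. Introduction

Suppose that two uniform binary strings $X^n$ and $Y^n$ have coordinatewise correlation either $\rho_0$ or $\rho_1$. Chen, Watanabe, and Yu [4] asked which one-bit summaries separate the two hypotheses best, as measured by

$$D(f,g):=D(P_{f(X^n)g(Y^n),\rho_0}\|P_{f(X^n)g(Y^n),\rho_1})\quad\text{or}\quad D(f):=D(P_{f(X^n)Y^n,\rho_0}\|P_{f(X^n)Y^n,\rho_1}).$$

They showed that level-$k$ functions, whose Fourier spectrum lies on a single level, maximize $D(f,g)$ among unbiased pairs. They showed the same among identical pairs when $\rho_0,\rho_1\ge0$. For the local version, the Fisher information, they later removed both restrictions and so proved the Amari–Kobayashi conjecture [5].

Less is known about $D(f)$. For $\rho_1=0$ it is the mutual information, and dictators are optimal by the recent proofs [6], [12], [14] of the Courtade–Kumar conjecture [7]. However, a computation in [4] shows that majority is optimal for $n=3$ and $(\rho_0,\rho_1)=(0.95,-0.95)$, and the optimal function for opposite signs is left open there.

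In this paper, we treat the case in which $\rho_0$ is fixed, $\rho_0\rho_1\le0$, and $\varepsilon=(1-|\rho_1|)/2$ is small. We first prove that majority is exactly optimal among all Boolean functions when $n$ is odd and $\varepsilon$ is polynomially small in $n$. We then find the asymptotic maxima of $D(f)$ and $D(f,g)$ as $n\to\infty$ and $\varepsilon\to0$. These formulas show that the restrictions in the divergence theorems of [4] cannot be removed, and they measure how much is gained without them. They also reveal a phase transition: when $\varepsilon\sqrt n\to\infty$ and $|\rho_0|>r^\star\approx0.538$, the maximizers of $D(f)$ are biased. Hence some polynomial restriction on $\varepsilon$ is necessary in the first result.

Majority is known to be extremal in several related problems. Mossel and O'Donnell [15] proved this for correlation distillation with a fixed odd $n$ and sufficiently many players; see also [13]. For distillation with erasures, Ivanisvili and Xie [10] proved it among unbiased functions when the erasure probability is close enough to one. Kamath, Kumar, and Manurangsi [11] obtained a polynomial range for that problem. Like them, we charge error terms to the set on which $f$ differs from majority. Their objective is a polynomial in the noise parameter, whereas ours is governed by large deviations involving about $\sqrt n$ bit flips. Reverse hypercontractivity [3], [16] bounds such deviations, but it does not give the sharp constants that we need for sets of constant measure. For exponentially small sets, see [18].

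Section II collects notation and known inequalities. Section III proves the exact result, and Section IV proves the asymptotic ones. Section V lists what remains open.

## II. Analysis on the Boolean Cube

We work on $\{\pm1\}^n$ with the uniform measure $\mu$ and its inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $X,Y$ for $X^n,Y^n$. Let $S(y)=\sum_iy_i$, and let $y^i$ be $y$ with coordinate $i$ flipped. A *layer* is a set on which $S$ is constant. Put

$$\partial_ig(y)=y_i\,\frac{g(y)-g(y^i)}2,\qquad|\nabla g|^2=\sum_i(\partial_ig)^2,\qquad Lg(y)=\sum_i\frac{g(y)-g(y^i)}2.$$

The operator $L$ multiplies Fourier level $k$ by $k$, and the noise operator $T_\rho$ multiplies it by $\rho^k$. Hence, if $\mathbb E\varphi=0$,

$$\langle\varphi,g\rangle=\mathbb E\sum_ij_i^\varphi\,\partial_ig,\qquad j_i^\varphi:=\partial_iL^{-1}\varphi=\int_0^1T_s\partial_i\varphi\,ds.\tag{1}$$

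In particular, $j_i^\varphi\ge0$ when $\varphi$ is increasing. This is the semigroup proof of Harris's inequality [9].

Replacing $Y$ by $-Y$ negates both correlations. We may therefore assume throughout that

$$\rho_0=-r\ \text{ with $r\in[0,1)$ fixed},\qquad\rho_1=1-2\varepsilon\ \text{ with }0<\varepsilon<\tfrac12.\tag{2}$$

We abbreviate $T=T_{\rho_0}$ and $\ell=\ln\frac{1-\varepsilon}{\varepsilon}$. Unless indicated otherwise, $(X,Y)$ is $\rho_0$-correlated. Let $\mathrm{kl}$ and $h$ denote the binary divergence and entropy. For $A=\{f=1\}$, we have

$$D(f)=\mathbb E\,\mathrm{kl}(T1_A\,\|\,T_{\rho_1}1_A).\tag{3}$$

Let $(U,V)$ be a pair of standard Gaussians with correlation $-r$. Let $\Phi$ be the Gaussian distribution function, and let $\mathcal I=\Phi'\circ\Phi^{-1}$. We use four known results.

- **Poincaré and log-Sobolev inequalities** [17]: $\operatorname{Var}g\le\mathbb E|\nabla g|^2$ and $\operatorname{Ent}(g^2)\le2\,\mathbb E|\nabla g|^2$.
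- **Bobkov's inequality** [2]: if $0\le g\le1$, then $\mathcal I(\mathbb Eg)\le\mathbb E\sqrt{\mathcal I(g)^2+|\nabla g|^2}$.
- **Reverse hypercontractivity** [3], [16]: $\Pr(X\in A,Y\in B)\ge(\mu(A)\mu(B))^{1/(1-r)}$.
- **Majority is Stablest for two functions** [8, Theorem 3.1]: for each $\gamma>0$ there is $\gamma'>0$, independent of $n$, such that the following holds. If $\mu(A)=\Phi(-b)$, $0\le g\le1$, $\mathbb Eg=\Phi(b')$, and $\max_i\|\partial_ig\|^2\le\gamma'$, then

$$\mathbb E[1_A(X)g(Y)]\le\Pr(U>b,\,V<b')+\gamma.\tag{4}$$

## III. Polynomially Small Noise Setting

In this section, $n\ge3$ is odd and $M=\operatorname{sgn}S$ is the majority function.

**Theorem 1 (Exact Optimality of Majority).** For every $r\in[0,1)$ there is a constant $C(r)$ with the following property. Under (2), if $n\ge3$ is odd and $\varepsilon\le n^{-C(r)}$, then every $f:\{\pm1\}^n\to\{\pm1\}$ satisfies

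$$D(f)\le D(M).$$

Equality holds if and only if $f$ is obtained from $M$ by negating some inputs.

To leading order, $D(f)$ is $\ell$ times a weighted mean distance to the boundary of $f$. The next term counts shortest paths, and it can be as large as $\sqrt n\ln n$. We therefore use a softened distance that already accounts for the number of paths, and we prove an approximate Harris inequality for it.

Below, $C$, $c$, and the constants implied by $\lesssim$ and $O(\cdot)$ are positive and depend only on $r$. We assume $\ell\ge K\ln n$, where $K\ge10$ is chosen at the end. None of these constants depends on $K$.

### A. Two Preliminary Lemmas

The first lemma is a version of the usual monotone compression (cf. [7], [15]).

**Lemma 1.** Every maximizer of $D(f)$ is nonconstant and becomes increasing after some inputs are negated.

*Proof.* Constant functions have divergence zero, so they are not maximizers. Fix $i$ and write $1_A=g_0+x_ig_1$, where $g_0,g_1$ do not depend on $x_i$. Replacing $g_1$ by $|g_1|$ gives the indicator of another set of the same size.

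Fix the coordinates of $y$ other than $i$. The two corresponding terms of (3) sum to

$$Q(s,t)=\mathrm{kl}(p-s\|q+t)+\mathrm{kl}(p+s\|q-t),$$

where $p=Tg_0$, $q=T_{\rho_1}g_0$, $s=rTg_1$, and $t=\rho_1T_{\rho_1}g_1$. The replacement changes $(s,t)$ to $(s',t')$ with $s'\ge|s|$. If $g_1$ takes both signs, then also $t'>|t|$.

The function $Q$ is convex, strictly convex in $t$, and satisfies $Q(s,t)=Q(-s,-t)$. Moreover,

$$Q(s',t')-Q(-s',t')=2s'\big[\operatorname{logit}(q+t')-\operatorname{logit}(q-t')\big]\ge0.$$

Thus $Q(s,t)<Q(s',t')$ if $g_1$ takes both signs. A maximizer is therefore monotone in each coordinate. Negating an input does not change $D(f)$. ∎

Put $W=\sqrt{n+S^2}$ and $N(g)^2=\mathbb Eg^2+\sqrt n\,\mathbb E[|\nabla g|^2/W]$. Note that $N(g)^2\le\mathbb Eg^2+\mathbb E|\nabla g|^2$.

**Lemma 2.** The following hold for all real functions $g,u$ with $\mathbb Eu=0$ and all sets $\Omega$.

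(i) $\mathbb E[g^2\mid S=s]\lesssim N(g)^2$ for odd $s$ with $|s|\le\sqrt n$.

(ii) $\mathbb E[|g|1_\Omega]\lesssim\big(\mathbb E[|S|1_\Omega]/\sqrt n\big)^{1/2}N(g)$.

(iii) $\|Wu\|^2\lesssim n\,\mathbb E|\nabla u|^2$ and $\mathbb E[W|\nabla u|^2]\le\mathbb E[WuLu]+\sqrt n\,\|u\|^2$.

(iv) $\operatorname{Var}g\lesssim\sqrt n\,\mathbb E[|\nabla g|^2/W]$.

*Proof.* The window $\{|S|\le\sqrt n\}$ consists of $\Theta(\sqrt n)$ layers, each of measure $\Theta(1/\sqrt n)$. Take a uniformly random maximal chain in the cube, and let $g^*$ be the maximum of $|g|$ over its points in the window.

By Cauchy–Schwarz, $(g^*)^2$ is at most twice the average of $g^2$ over these points, plus $O(\sqrt n)$ times the sum of the squared increments between them. The increment leaving layer $s$ has mean square $O(1/n)\,\mathbb E[|\nabla g|^2\mid S=s]$. Hence $\mathbb E(g^*)^2\lesssim N(g)^2$, which gives (i).

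Let $J$ count the points of the chain that lie in both the window and $\Omega$. Each value of $|S|$ occurs at most twice on the chain, so $J^2$ is at most a constant times the sum of $|S|$ over these points. Thus $\mathbb EJ^2\lesssim\sqrt n\,\mathbb E[|S|1_\Omega]$. The window contributes $O(n^{-1/2})\,\mathbb E[Jg^*]$ to the left side of (ii). The rest of $\Omega$ has measure at most $\mathbb E[|S|1_\Omega]/\sqrt n$. Applying Cauchy–Schwarz to both parts gives (ii).

Since $\mathbb Ee^{S^2/4n}\le\sqrt2$, the variational formula for entropy gives $\mathbb E[u^2S^2]/(4n)\le\operatorname{Ent}(u^2)+\mathbb Eu^2$. The log-Sobolev and Poincaré inequalities now give the first part of (iii). As a function of $S$, the weight $W$ satisfies $SW'\ge0$ and $W''\le n^{-1/2}$, so $LW\ge-\sqrt n$. Integrating the identity $|\nabla u|^2=uLu-\frac12L(u^2)$ against $W$ gives the second part.

Finally, let $u=L^{-1}(g-\mathbb Eg)$. By (iii), $\mathbb E[W|\nabla u|^2]\lesssim\sqrt n\operatorname{Var}g$. Applying Cauchy–Schwarz to $\operatorname{Var}g=\mathbb E\sum_i\partial_iu\,\partial_ig$ gives (iv). ∎

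### B. Soft Distance and an Approximate Harris Inequality

Fix a nonconstant increasing $f$, and define

$$\Omega=\{f\ne M\},\qquad\Delta=M-f,\qquad\delta=\mathbb E[|S|1_\Omega],\qquad\tau=(\delta/\sqrt n)^{1/2}.$$

Then $\mu(\Omega)\le\delta$ and $\langle\Delta,S\rangle=2\delta$. Let

$$\nu_f(y)=\Pr(f(X)\ne f(y)\mid Y=y),\qquad F_f=f-Tf=2f\nu_f.$$

The function $F_f$ has mean zero, and it is increasing because $\rho_0\le0$.

For a point $y$, let $I(y)=\{i:y_i=f(y)\}$ and $m=|I(y)|$. Flip the coordinates of $I(y)$ one at a time in uniformly random order, and let $\sigma$ be the first step at which $f$ changes. Such a step exists because the path ends at the point all of whose coordinates equal $-f(y)$. With $\theta=\ell/2$, define the *soft distance* $d_f$ and the function $G$ by

$$d_f(y)=-\frac1\theta\ln\mathbb Ee^{-\theta\sigma}\in[1,m],\qquad G=S-f\cdot(2d_f-1).$$

For majority, $\sigma=d_M=(|S|+1)/2$. Hence

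$$d_f-d_M=-\tfrac12MG\ \text{ off }\Omega,\qquad MG>0\ \text{ on }\Omega.\tag{5}$$

**Lemma 3.** Let $\mathcal E=\langle F_M,G\rangle$.

(i) We have $\mathcal E\ge0$ and $\mathbb E[|\nabla G|^2/W]\lesssim\mathcal E$. For every function $a$ of $|S|$, we have $\langle aF_M,G\rangle\le\|a\|_\infty\mathcal E$.

(ii) We have $\|T\Delta\|\lesssim\tau$ and $\langle F_f,G\rangle\ge-C\delta/K$.

(iii) There is $c_1>0$ such that $\delta\le c_1\sqrt n$ implies $N(G)^2\lesssim\sqrt n(\delta+\mathcal E)$.

*Proof.* For $i\in I(y)$, put

$$\xi_i(y)=1+d_f(y^i)\,1\{f(y^i)=f(y)\}-d_f(y),$$

and put $\xi_i(y)=0$ for $i\notin I(y)$. Conditioning on the first step of the path gives

$$\sum_i\big(e^{-\theta\xi_i(y)}-1\big)=0.\tag{6}$$

Suppose that $i\in I(y)$ and $f(y^i)=f(y)$. Deleting $i$ from the random order couples the paths from $y$ and $y^i$ so that the second is never behind the first. Hence $d_f(y^i)\le d_f(y)$, and so $\xi_i\le1$ in all cases.

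Checking the three possible pairs of values of $f$ on an edge shows that $\partial_iG(y)=\xi_i(y)+\xi_i(y^i)$. Since $j_i^\varphi$ does not depend on $y_i$, (1) becomes

$$\langle\varphi,G\rangle=2\,\mathbb E\sum_ij_i^\varphi\,\xi_i.\tag{7}$$

(i) Let $\varphi$ be an odd function of $S$. By symmetry, $j_i^\varphi(y)$ depends only on $s=S(y)-y_i$. Applying (1) to $g=1\{S>s\}$, and noting that $j_i^S=1$, we get

$$j_i^\varphi(y)=\frac{\mathbb E[\varphi\mid S>|s|]}{\mathbb E[S\mid S>|s|]}.$$

By log-concavity of the binomial distribution, the denominator is at most $|s|+\mathbb E|S|\le|s|+\sqrt n$. Also, $F_M=M+T_rM\ge1$ on $\{S>0\}$. Therefore $b_i:=j_i^{F_M}\gtrsim1/W$ and $|j_i^{aF_M}|\le\|a\|_\infty b_i$.

The value $j_i^\varphi(y)$ is the same for all $i\in I(y)$. By (6), we may thus replace $\xi_i$ in (7) by $\Psi(\xi_i)$, where

$$\Psi(\xi)=\xi+(e^{-\theta\xi}-1)/\theta.$$

The ratio $\Psi(\xi)/\xi^2$ is decreasing and $\Psi(1)\ge\frac12$, so $\Psi(\xi)\ge\xi^2/2$ for $\xi\le1$. In particular, $\mathcal E=2\,\mathbb E\sum_ib_i\Psi(\xi_i)\ge\frac14\mathbb E\sum_ib_i(\partial_iG)^2$. All claims of (i) follow.

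(ii) Since $r<1$, Fourier expansion gives $N(Tg)\lesssim\|g\|$. By Lemma 2(ii),

$$\|T\Delta\|^2=\langle\Delta,T^2\Delta\rangle\lesssim\tau\|T\Delta\|,$$

which is the first claim.

Put $\varphi=F_M-F_f=\Delta-T\Delta$ and $u=L^{-1}\varphi$. Then $\mathbb E|\nabla u|^2=\langle\varphi,u\rangle\lesssim\tau N(u)$. By the Poincaré inequality, $N(u)^2\le2\,\mathbb E|\nabla u|^2\lesssim\tau^2$. Moreover, $u=\int_0^1T_s\varphi\,ds/s$ and $|T_s\varphi|\le4\min(1,ns)$, so $\|u\|_\infty\lesssim\ln n$. Lemma 2(ii)–(iii) and $W\le\sqrt n+|S|$ now give

$$\mathbb E[W|\nabla u|^2]\le2\sqrt n\,\mathbb E[|u|1_\Omega]+2\delta\|u\|_\infty+\|Wu\|\,\|T\Delta\|+\sqrt n\,\|u\|^2\lesssim\delta\ln n.$$

For $j\ge0$, $b>0$, and real $x$, we have

$$jx+b(e^{-x}-1)\ge j-b-j\ln(j/b)\ge-(j-b)^2/b.$$

Apply this with $j=j_i^{F_f}\ge0$, $b=b_i$, and $x=\theta\xi_i$, noting that $b-j=\partial_iu$. By (6) and (7),

$$\langle F_f,G\rangle\ge-\frac2\theta\,\mathbb E\sum_i\frac{(\partial_iu)^2}{b_i}\ge-\frac{C\delta\ln n}{\ell}\ge-\frac{C\delta}K.$$

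(iii) Part (i) and Lemma 2(iv) give $N(G-\mathbb EG)^2\lesssim\sqrt n\,\mathcal E$, so it remains to bound $\mathbb EG$. If $c_1$ is small enough, some odd $s\in[1,\sqrt n]$ satisfies $\mu(\Omega\mid S=s)\le\frac12$, since otherwise $\delta\gtrsim\sqrt n$. Take the least such $s$. The preceding layers give $(s-1)^2\lesssim\sqrt n\,\delta$.

On $\{S=s\}\setminus\Omega$ we have $G\le s-1$. Lemma 2(i), applied to $G-\mathbb EG$, therefore gives $(\mathbb EG-s+1)_+^2\lesssim\sqrt n\,\mathcal E$. The negative layers give the corresponding lower bound on $\mathbb EG$. Thus $(\mathbb EG)^2\lesssim\sqrt n(\delta+\mathcal E)$. ∎

### C. From Soft Distance to Likelihood

Let $\pi_f(y)=\Pr_{\rho_1}(f(X)\ne f(y)\mid Y=y)$ and $\omega_f=-\ln\pi_f$. Put $k=\ell d_M-\omega_M$.

**Lemma 4.** We have $\omega_f\le\ell d_f+1$ and $|k|+|T(Mk)|\lesssim|S|\ln n$ everywhere. Off $\Omega$,

$$\omega_f\le\ell d_f-k+\tfrac12aMG+C\,G^2/|S|+\eta.\tag{8}$$

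Here $\eta\ge0$ satisfies $\mathbb E[\eta1_{\Omega^c}]\lesssim\delta$, and $a$ is a function of $|S|$ with $\|a\|_\infty\lesssim\ln n$ and $a\ge0$ on $\Omega$.

*Proof.* Put $\beta=e^{-\ell}\le n^{-10}$. Then $\pi_f=(1-\varepsilon)^nZ_f$, where

$$Z_f(y)=\sum_{x:f(x)\ne f(y)}\beta^{\operatorname{dist}(x,y)}.$$

For real $t\in[0,m]$, define $\kappa(t)=\ln\binom mt$ through the Gamma function, and let $\psi(t)=\ell t-\kappa(t)$. We have $\kappa\ge0$, $|\kappa'|\le2\ln n$, and $0\le-\kappa''\le\pi^2/3$. Hence $\psi'(\psi'-\theta)\ge\psi''$, which says that $e^{-\psi(t)}$ is a convex function of $e^{-\theta t}$. By Jensen's inequality,

$$Z_f(y)\ge\sum_j\binom mj\beta^j\Pr(\sigma=j)=\mathbb Ee^{-\psi(\sigma)}\ge e^{-\psi(d_f)}.\tag{9}$$

This proves $\omega_f\le\ell d_f+1$.

We next treat majority, for which $m=(n+|S|)/2$. Call $x$ *remote* from $y$ if $M(x)\ne M(y)$ and $\operatorname{dist}(x,y)=d_M+j$ for some $j\ge1$. Such a point differs from $y$ in at least $d_M$ coordinates of $I(y)$, and it satisfies $|S(x)|\le2j+1$. For a given $j$ there are at most $\binom m{d_M}n^j$ such points, so they carry at most a fraction $(n\beta)^j$ of $Z_M$.

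Let $\lambda\le2n\beta$ be the fraction of $Z_M$ carried by all remote points. It depends only on $|S|$, and $(1-\lambda)Z_M=e^{-\psi(d_M)}$. Thus

$$k=k_0+O(1),\qquad k_0=\ln\binom{(n+|S|)/2}{(n-1)/2}.$$

The function $Mk_0$ is an odd function of $S$ with $|\partial_i(Mk_0)|\le\ln n$. The operator $T$ preserves these properties, and any function that has them is bounded by $|S|\ln n$. This proves the bounds on $k$.

Now draw a remote $x$ with probability proportional to $\beta^{\operatorname{dist}(x,y)}$. Among the coordinates of $I(y)$ in which $x$ differs from $y$, choose $d_M$ uniformly, and flip them in $y$ to obtain $x'$. Let $q(y)$ be the probability that $x\in\Omega$ or $x'\in\Omega$.

When $y$ is uniform, permutation symmetry makes each of $x,x'$ uniform conditionally on its layer and on $j$. Every layer with $|S|\le2j+1$ has measure at least $n^{-j-2}$. Hence

$$\mathbb E[\lambda q]\le2\sum_{j\ge1}(n\beta)^jn^{j+2}\delta\le4n^4\beta\delta.\tag{10}$$

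Let $y\notin\Omega$, so that $f$ and $M$ have the same set $I(y)$. The sum in (9) counts each point $x$ that the path can visit with weight $\beta^{\operatorname{dist}(x,y)}$ times the conditional probability of $\sigma=\operatorname{dist}(x,y)$, given that the path visits $x$. For remote $x$, the position of this conditioned path at step $d_M$ is distributed as $x'$. If $x,x'\notin\Omega$, then $f(x)\ne f(y)$ and $\sigma\le d_M$, so this case is not counted in (9). Points that the path cannot visit are not counted either.

Restoring these contributions, and writing $t=\psi(d_f)-\psi(d_M)$, we obtain

$$Z_f/Z_M\ge(1-\lambda)e^{-t}+\lambda(1-q).$$

If $q\le\frac12$, we use concavity of the logarithm. If $q>\frac12$, we drop the second term. In both cases,

$$\omega_f-\omega_M\le(1-\lambda)t+\eta,\qquad\eta:=2\lambda q(|t|+2).\tag{11}$$

Since $|t|\le2\ell n$, (10) gives $\mathbb E[\eta1_{\Omega^c}]\lesssim n^5\ell\beta\delta\lesssim\delta$.

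Finally, $(\ln\Gamma)''(x)\le2/x$ for $x\ge1$, and $x\ln(x/x_0)-x+x_0\le(x-x_0)^2/x_0$. Both $d_M+1$ and $m-d_M+1$ are at least $|S|/2$. Therefore

$$t\le(\ell-\kappa'(d_M))(d_f-d_M)+C(d_f-d_M)^2/|S|.$$

Together with (5) and (11), this gives (8) with $a=\lambda\ell+(1-\lambda)\kappa'(d_M)$. On $\Omega$ we have $|S|\le n-2$, because $f$ and $M$ agree at the two extreme points. There $d_M\le(n+|S|)/4$, so $a\ge0$. ∎

### D. Proof of Theorem 1

By Lemma 1, it suffices to prove $D(f)<D(M)$ for nonconstant increasing $f\ne M$. For such $f$ we have $\delta>0$. By (3),

$$D(f)=\mathbb E[\nu_f\omega_f]-\mathbb E[(1-\nu_f)\ln(1-\pi_f)]-\mathbb Eh(p_f),\qquad p_f:=T1_{\{f=1\}}.$$

*The last two terms.* We have $\pi_f,\pi_M\le n\varepsilon\le\frac12$. Both $\mathbb E|\nu_f-\nu_M|$ and $\mathbb E|\pi_f-\pi_M|$ are at most $2\mu(\Omega)$. The middle term therefore differs from its value at $M$ by $O(\delta)$.

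By concavity of $h$,

$$h(p_M)-h(p_f)\le|p_f-p_M|\big(1-\ln\min(p_M,1-p_M)\big).$$

The function $p_M$ is constant on layers, and the layer of $y$ has measure at least $e^{-S(y)^2/n}/(n+1)$. Reverse hypercontractivity thus bounds the last factor by $C(\ln n+S^2/n)$. Since $|p_f-p_M|\le T1_\Omega$ and $T(S^2)\le n+S^2$, we get $\mathbb E[h(p_M)-h(p_f)]\lesssim\delta\ln n$. Hence

$$D(f)-D(M)\le\mathbb E[\nu_f\omega_f]-\mathbb E[\nu_M\omega_M]+C\delta\ln n.\tag{12}$$

*The leading term.* Put $\Lambda=\mathbb E[\nu_Md_M]-\mathbb E[\nu_fd_f]$. From $4\nu_fd_f=F_f\cdot(S+f-G)$ and $TS=-rS$, we obtain

$$4\Lambda=2(1+r)\delta-2\langle\Delta,TM\rangle+\langle\Delta,T\Delta\rangle+\langle F_f,G\rangle.$$

The product $\Delta\cdot TM$ is nonpositive everywhere. Also, $\langle\Delta,T\Delta\rangle\ge-r\|\Delta\|^2\ge-4r\delta$. Therefore

$$4\Lambda\ge2(1-r)\delta+\langle F_f,G\rangle.\tag{13}$$

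*Case 1: $\delta>c_1\sqrt n$.* For large $K$, Lemma 3(ii) and (13) give $\Lambda\ge c\delta$. By (12) and the first two bounds of Lemma 4,

$$D(f)-D(M)\le-\ell\Lambda+1+\mathbb E|k|+C\delta\ln n\le(C-cK)\,\delta\ln n.$$

This is negative for large $K$.

*Case 2: $\delta\le c_1\sqrt n$.* Lemma 3(iii) gives $\tau N(G)\lesssim\sqrt{\delta(\delta+\mathcal E)}$. By Lemmas 2(ii) and 3(ii),

$$\langle F_f,G\rangle=\mathcal E-\langle\Delta-T\Delta,G\rangle\ge\mathcal E-C\tau N(G)\ge\tfrac12\mathcal E-C\delta.$$

Take a convex combination of this bound, with a small constant weight, and the bound of Lemma 3(ii). For large $K$, (13) then yields

$$\Lambda\ge c(\delta+\mathcal E).\tag{14}$$

By (12) and Lemma 4,

$$D(f)-D(M)\le-\ell\Lambda+\mathbb E[(\nu_M-\nu_f)k]+\tfrac12\mathbb E[\nu_faMG1_{\Omega^c}]+C\,\mathbb E[G^2/|S|]+C\delta\ln n.$$

We bound the three expectations in turn. Off $\Omega$ we have $\nu_f-\nu_M=\frac12M\,T\Delta$, so

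$$\mathbb E[(\nu_M-\nu_f)k]=-\tfrac12\langle\Delta,T(Mk)\rangle+O(\mathbb E[|k|1_\Omega])\lesssim\delta\ln n.$$

Since $aMG\ge0$ on $\Omega$, Lemma 3 gives

$$\mathbb E[\nu_faMG1_{\Omega^c}]\le\tfrac12\langle aF_M,G\rangle+\|a\|_\infty\|T\Delta\|\,\|G\|\lesssim(\delta+\mathcal E)\ln n.$$

Summing Lemma 2(i) over the window, and using $|S|>\sqrt n$ outside it, gives

$$\mathbb E[G^2/|S|]\lesssim\frac{\ln n}{\sqrt n}\,N(G)^2\lesssim(\delta+\mathcal E)\ln n.$$

With (14), we conclude that $D(f)-D(M)\le(C-cK)(\delta+\mathcal E)\ln n$, which is negative for large $K$.

Since $\varepsilon\le n^{-K-1}$ implies $\ell\ge K\ln n$, the theorem holds with $C(r)=K+1$. ∎

## IV. High-Dimensional Setting

In this section, (2) holds with $r$ fixed, and limits are taken along arbitrary sequences with $n\to\infty$ and $\varepsilon\to0$. The parity of $n$ is unrestricted. Let $\mathrm{Th}_b$ be the Boolean function that equals $1$ exactly on $\{S\ge b\sqrt n\}$. Define

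$$R(z)=\frac{\sqrt n}2\int_0^z\operatorname{arsinh}\Big(\frac t{2\varepsilon\sqrt n}\Big)dt,\qquad J_R(b)=\mathbb E\big[R(|V-b|)\,1\{(U-b)(V-b)<0\}\big].$$

Put $R_1=R(1)$ and $J_R(\pm\infty)=0$.

The function $R'$ is increasing and concave, with $R'(0)=0$. Hence

$$R(z)\le zR'(z)\le2R(z),\qquad\min(t,t^2)\le\frac{R(tz)}{R(z)}\le\max(t,t^2).\tag{15}$$

Moreover, $R_1$ increases with $n$, and $R_1/\ell\to\sqrt n/2$ as $\varepsilon\to0$ with $n$ fixed. Thus $\ell=o(R_1)$ in our limit. By (15), the maxima over $b$ in the next two theorems are of order $R_1$ and are attained at bounded $b$.

**Theorem 2 (One Function).** If $\mu(f=1)\to\Phi(-b)$ with $b\in[-\infty,\infty]$, then $D(f)\le J_R(b)+o(R_1)$. For finite $b$, we have $D(\mathrm{Th}_b)=J_R(b)+o(R_1)$. Consequently,

$$\max_fD(f)=(1+o(1))\max_{b\in\mathbb R}J_R(b).$$

**Theorem 3 (Two Functions).** We have

$$\max_{f,g}D(f,g)=(1+o(1))\max_{b>0}R(2b)\Pr(U>b,\,V<-b).$$

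This value is attained asymptotically by $f=\mathrm{Th}_b$ and $g(y)=f(-y)$ for a maximizing $b$.

To identify the best threshold in Theorem 2, put

$$J(b)=\mathbb E\big[(V-b)^2\,1\{(U-b)(V-b)<0\}\big].$$

Let $r^\star\approx0.538$ be the unique root in $(0,1)$ of $\arccos(-r)=(2+r)\sqrt{1-r^2}$.

**Theorem 4 (Phase Transition).**

(i) If $\varepsilon\sqrt n\to0$, then majority is asymptotically optimal, and

$$\max_fD(f)\sim(1+r)\sqrt{\frac n{8\pi}}\,\ln\frac1{\varepsilon\sqrt n}.$$

(ii) If $\varepsilon\sqrt n\to\infty$, then $\max_fD(f)\sim\max_bJ(b)/(8\varepsilon)$. Majority gives $(1+o(1))J(0)/(8\varepsilon)$, and no unbiased function gives asymptotically more. Here

$$J(0)=\frac{\arccos(-r)+r\sqrt{1-r^2}}\pi.$$

(iii) If $r\le r^\star$, then $J$ is maximized only at $0$. If $r>r^\star$, then $J$ is maximized at exactly two points $\pm b^\star$, with $b^\star>0$.

**Remark 1.** A level-$k$ function $f$ has $D(f)=D(f,f)=\mathrm{kl}\big(\frac{1+\rho_0^k}2\big\|\frac{1+\rho_1^k}2\big)\le\ln(1/\varepsilon)=o(R_1)$. Theorem 3 therefore shows that [4, Theorem 1] fails by an unbounded factor for biased pairs. After $Y$ is replaced by $-Y$, the pair in Theorem 3 becomes an identical pair with $\rho_1\to-1$. Hence [4, Theorem 2] fails in the same way if negative correlations are allowed.

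**Remark 2.** For $r>r^\star$, Theorem 4 shows that the exponent $C(r)$ in Theorem 1 cannot be smaller than $1/2$.

### A. Proof of Theorem 2

For a nonempty set $A$, put $w=w_A=-\ln T_{\rho_1}1_A$ and $Z=R^{-1}(w)$. We first prove a gradient bound. It is a discrete counterpart of the reverse local log-Sobolev inequality for diffusions [1].

**Lemma 5.** We have $|w(y)-w(y^i)|\le\ell$, and $\mu(w\le t)\ge\mu(A)-e^{-t}$ for $t\ge0$. Furthermore, let $v$ be a nondecreasing $1$-Lipschitz function of $w$, and let $B$ be a nonempty set outside which $\nabla v=0$. If $\mathbb E[w\mid B]\le R(z)$, then

$$\mathbb E[|\nabla v|^2\mid B]\le R'(z)^2.$$

*Proof.* Flipping $y_i$ changes each conditional probability by a factor of at most $e^\ell$, which gives the first claim. The set $A'=A\cap\{w>t\}$ satisfies

$$\mu(A')^2\le\langle1_{A'},T_{\rho_1}1_{A'}\rangle\le e^{-t}\mu(A'),$$

which gives the second.

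Let $q_i=\Pr_{\rho_1}(X_i\ne y_i\mid X\in A,Y=y)$ and $\zeta(x)=x\ln x-x+1$. The number $w(y)$ is the divergence between a product measure conditioned on $A$ and that product measure. By superadditivity,

$$w(y)\ge\sum_i\mathrm{kl}(q_i\|\varepsilon)\ge\varepsilon\sum_i\zeta(q_i/\varepsilon).$$

A direct computation gives

$$e^{w(y)-w(y^i)}-1=\frac{1-2\varepsilon}{1-\varepsilon}\Big(\frac{q_i}\varepsilon-1\Big).$$

Put $\alpha_i(y)=v(y)-v(y^i)$. Then $e^{\alpha_i}$ lies between $1$ and $q_i/\varepsilon$, and hence $\varepsilon\sum_i\zeta(e^{\alpha_i})\le w1_B$.

Since $\alpha_i(y^i)=-\alpha_i(y)$, averaging over $y$ replaces $\zeta(e^x)$ by its even part

$$\chi(x)=x\sinh x-\cosh x+1.$$

This is a power series in $x^2$ with nonnegative coefficients, so it is a convex increasing function of $x^2$. With $\lambda=\operatorname{arsinh}(z/(2\varepsilon\sqrt n))$, we have

$$R(z)=\varepsilon n\chi(\lambda),\qquad R'(z)=\sqrt n\,\lambda/2.\tag{16}$$

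Thus the mean of $\chi(\alpha_i(y))$ over $(y,i)\in B\times[n]$ is at most $\chi(\lambda)$. By Jensen's inequality, the mean of $\alpha_i(y)^2$ is at most $\lambda^2$. This is the last claim. ∎

**Lemma 6.** Suppose that $\mu(A)\to\Phi(-b)$ with $b\in[-\infty,\infty]$.

(i) For every fixed $z>0$,

$$\limsup\mu(Z>z)\le\Phi(b-z),\qquad\limsup\Pr(X\in A,\,Z(Y)>z)\le\Pr(U>b,\,V<b-z).$$

(ii) If $z\to\infty$ along the sequence, then $\mathbb E[w(Y)1\{X\in A,\,Z(Y)>z\}]=o(R_1)$.

*Proof.* We may pass to subsequences throughout.

(i) Assume that $\mu(Z\le z)\to H(z)$ at all continuity points of a nondecreasing function $H$. By Lemma 5, $H(z)\ge\Phi(-b)$ for $z>0$. This settles $b=-\infty$, and $b=+\infty$ is trivial, so let $b$ be finite.

For continuity points $0<z_1<z_2$, let $v$ be $w$ truncated to $[R(z_1),R(z_2)]$, and put

$$g=\frac{v-R(z_1)}{R(z_2)-R(z_1)},\qquad B=\{R(z_1)-\ell\le w\le R(z_2)+\ell\}.$$

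Both $\mathcal I(g)$ and $\nabla g$ vanish outside $B$. Since $\ell=o(R_1)$, we have $\mu(B)\to H(z_2)-H(z_1)$. Bobkov's inequality and Lemma 5 give

$$\mathcal I(\mathbb Eg)\le\mu(B)\Big(1+\frac{R'(z_2+o(1))}{R(z_2)-R(z_1)}\Big).$$

The ratio $R'(z)/z$ is decreasing, and $\mathcal I(p)=\mathcal I(1-p)$. In the limit we therefore obtain

$$\min_{[H(z_1),H(z_2)]}\mathcal I\le\big(H(z_2)-H(z_1)\big)\Big(1+\frac{z_2}{z_1(z_2-z_1)}\Big).\tag{17}$$

Take continuity points $0<z'<z$ with $H(z)<1$, and partition $[z',z]$ by continuity points with mesh tending to zero. Recall that $(\Phi^{-1})'=1/\mathcal I\ge1$. On an interval $[z_1,z_2]$ where $H$ increases by at least $z_2-z_1$, so does $\Phi^{-1}\circ H$. On any other interval, $\mathcal I$ varies over $[H(z_1),H(z_2)]$ by a factor $1+o(1)$, uniformly. There (17) shows that $\Phi^{-1}\circ H$ increases by at least $(1-o(1))(z_2-z_1)$.

Summing, and then letting $z'\to0$, gives $H(z)\ge\Phi(z-b)$. This proves the first bound.

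The function $g$ above satisfies $1\{Z>z_2\}\le g\le1\{Z>z_1\}$ and $\max_i\|\partial_ig\|_\infty\to0$. Applying (4) to $g$, and letting $z_1<z_2$ increase to $z$, proves the second bound.

(ii) Write $\bar w=\mathbb Ew=R(\bar z)$. Lemma 5 with $v=w$ gives

$$\operatorname{Var}w\le\mathbb E|\nabla w|^2\le R'(\bar z)^2.$$

If $\bar z$ is bounded, then $\mathbb Ew^2=O(R_1^2)$, and the quantity in (ii) is at most $\mathbb Ew^2/R(z)=o(R_1)$.

Suppose that $\bar z\to\infty$. By (15), $R'(\bar z)\le2\bar w/\bar z$. By Chebyshev's inequality, the support of $g=(\bar w/2-w)_+$ has measure at most $16/\bar z^2$. Lemma 5, Jensen's inequality, and the log-Sobolev inequality give

$$\frac{\bar w^2}{16}\big(\mu(A)-e^{-\bar w/4}\big)\ln\frac{\bar z^2}{16}\le\mathbb Eg^2\,\ln\frac{\bar z^2}{16}\le\operatorname{Ent}(g^2)\le\frac{8\bar w^2}{\bar z^2}.$$

Since $\bar w\ge\bar zR_1$, it follows that $\mu(A)\bar z^2\to0$. Using $\bar w\le\bar z^2R_1$, we conclude that

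$$\mathbb E[w(Y)1_A(X)]\le\mu(A)\bar w+\sqrt{\mu(A)\operatorname{Var}w}\le R_1\big(\mu(A)\bar z^2+2\bar z\sqrt{\mu(A)}\big)=o(R_1).\qquad∎$$

We now prove Theorem 2. Let $f$ be nonconstant and $A=\{f=1\}$. By (3),

$$D(f)=\mathbb E[1_A(X)w_A(Y)]+\mathbb E[1_{A^c}(X)w_{A^c}(Y)]+O(1).\tag{18}$$

The ratio $R'/R_1$ is uniformly bounded on bounded intervals. Lemma 6 therefore gives

$$\mathbb E[1_A(X)w_A(Y)]=\int_0^\infty R'(z)\Pr(X\in A,Z(Y)>z)\,dz\le\mathbb E\big[R((b-V)_+)1\{U>b\}\big]+o(R_1).$$

The same argument for $A^c$ bounds the second term of (18) by $\mathbb E[R((V-b)_+)1\{U<b\}]+o(R_1)$. Adding the two bounds gives $D(f)\le J_R(b)+o(R_1)$.

For the lower bound, let $A=\{S\ge b\sqrt n\}$, $S(y)=s\sqrt n$, and $z=b-s>0$. Under $\rho_1$, given $Y=y$, the variable $(S(X)-S(y))/2$ is a difference of independent binomials. They have $(n-S(y))/2$ and $(n+S(y))/2$ trials, each with success probability $\varepsilon$. Chernoff's bound with the parameter $\lambda$ of (16) gives

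$$w_A(y)\ge\frac{\lambda z\sqrt n}2-\varepsilon n(\cosh\lambda-1)+\varepsilon S(y)\sinh\lambda=R(z)+\frac{sz}2.\tag{19}$$

A symmetric bound holds for $A^c$.

Restrict both expectations in (18) to a bounded range of $s$. The functions $R/R_1$ are equicontinuous on bounded intervals, so the bivariate central limit theorem applies. Letting the range grow gives $D(\mathrm{Th}_b)\ge J_R(b)-o(R_1)$, uniformly for bounded $b$. The formula for the maximum follows by passing to subsequences along which the mean of the maximizer converges. ∎

### B. Proof of Theorem 3

We may assume that $f$ and $g$ are nonconstant. They divide the space into four rectangles $A\times B$. For each rectangle, write

$$t=R(z)=-\ln\Pr\nolimits_{\rho_1}(X\in A,Y\in B).$$

Up to an entropy term of size at most $\ln4$, the divergence $D(f,g)$ is the sum of the four contributions $t\Pr(X\in A,Y\in B)$. Since $e^{-t}=\mathbb E[1_Be^{-w_A}]$, we have

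$$\mu(B\cap\{w_A\le t'\})\le e^{t'-t}\qquad\text{for all }t'.\tag{20}$$

Pass to a subsequence along which, for each rectangle, $z$ has a limit $z_0\in[0,\infty]$, $\mu(A)\to\Phi(-b)$, and $\mu(B)$ converges.

If $z_0=0$, the contribution is $o(R_1)$ by (15). If $z_0=\infty$, then (20) bounds the contribution by

$$2\,\mathbb E[w_A(Y)1\{X\in A,\,w_A(Y)>t/2\}]+te^{-t/2},$$

which is $o(R_1)$ by Lemma 6(ii).

If $0<z_0<\infty$, then (20) gives $\mu(B\cap\{Z\le z'\})\to0$ for every $z'<z_0$. By Lemma 6(i), the contribution is at most

$$R(z_0)\Pr(U>b,\,V<b-z_0)+o(R_1),\tag{21}$$

and $\lim\mu(B)\le\Phi(b-z_0)$.

Thus a rectangle whose contribution is not $o(R_1)$ has three properties. Its two sides have positive limiting measures, these measures sum to less than one, and its probability under $\rho_1$ tends to zero. Two such rectangles cannot share a side, because their probabilities under $\rho_1$ would sum to the measure of that side. They cannot be diagonally opposite, because their four sides would have total measure two. Hence at most one rectangle contributes.

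The probability in (21) is log-concave in $b$ and invariant under $b\mapsto z_0-b$. It is therefore largest at $b=z_0/2$, which proves the upper bound.

For the lower bound, take $A=\{S\ge b\sqrt n\}$ and $B=-A$. The minimum of $w_A$ over $B$ is attained on the top layer of $B$, so (19) gives $t\ge R(2b)-O(1)$. The central limit theorem gives $\Pr(X\in A,Y\in B)=\Pr(U>b,V<-b)+o(1)$. Both estimates are uniform for bounded $b>0$. ∎

### C. Proof of Theorem 4

Let $P=(U+V)/2$ and $Q=(U-V)/2$. These are independent Gaussians with variances $p^2=(1-r)/2$ and $q^2=(1+r)/2$. The event $(U-b)(V-b)<0$ is the event $|P-b|<|Q|$.

(i) If $\varepsilon\sqrt n\to0$, then $R_1\sim\frac{\sqrt n}2\ln\frac1{\varepsilon\sqrt n}$ and $R(z)/R_1\to z$. By (15) and the exchangeability of $U$ and $V$, the ratio $J_R(b)/R_1$ converges uniformly in $b$ to $\mathbb E[|Q|1\{|P-b|<|Q|\}]$. This limit is largest at $b=0$, where it equals

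$$\mathbb E[|V|1\{UV<0\}]=\tfrac12\big(\mathbb E|V|-\mathbb E[V\operatorname{sgn}U]\big)=\frac{1+r}{\sqrt{2\pi}}.$$

The claim now follows from Theorem 2.

(ii) If $\varepsilon\sqrt n\to\infty$, then $8\varepsilon R(z)\to z^2$. Hence $8\varepsilon J_R\to J$ uniformly, and Theorem 2 applies. With $\vartheta=\arccos(-r)$, integration in polar coordinates gives

$$\mathbb E[P^21\{|P|<|Q|\}]=p^2\,\frac{\vartheta-\sin\vartheta}\pi,\qquad\mathbb E[Q^21\{|P|<|Q|\}]=q^2\,\frac{\vartheta+\sin\vartheta}\pi.\tag{22}$$

Their sum is $J(0)$.

(iii) By exchangeability, $J(b)=\mathbb E\,k(b-P)$, where $k(x)=\mathbb E[(x^2+Q^2)1\{|Q|>|x|\}]$ is even. For $x>0$,

$$k'(x)=4x\big[\Phi(-x/q)-(x/q)\Phi'(x/q)\big].$$

The Mills ratio is decreasing, so $k'$ is positive on some interval $(0,x_0)$ and negative on $(x_0,\infty)$. For $b>0$, the derivative $J'(b)$ is a positive multiple of

$$\int_0^\infty k'(x)\,e^{-x^2/2p^2}\,\frac{\sinh(bx/p^2)}{\sinh(bx_0/p^2)}\,dx.\tag{23}$$

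Since $t\coth t$ is increasing, the ratio in (23) decreases in $b$ for $x<x_0$ and increases in $b$ for $x>x_0$. Thus (23) is strictly decreasing in $b$. Its limit as $b\downarrow0$ has the sign of $J''(0)$.

If $J''(0)\le0$, it follows that $J$ is strictly decreasing on $(0,\infty)$. If $J''(0)>0$, then $J$ first increases. Since $J(b)\to0$ as $b\to\infty$, it then has exactly one maximizer on $[0,\infty)$, and this maximizer is positive.

It remains to compute $J''(0)=\mathbb E[Pk'(P)]/p^2$. By (22), the first term of $k'$ contributes $\frac2\pi(\vartheta-\sin\vartheta)$. The second contributes $-\frac8\pi pq^3=-\frac2\pi(1+r)\sin\vartheta$. Hence

$$J''(0)=\frac2\pi\Big[\arccos(-r)-(2+r)\sqrt{1-r^2}\Big].$$

The bracket equals $\pi/2-2<0$ at $r=0$ and tends to $\pi$ as $r\to1$. Its derivative is $2r(1+r)/\sqrt{1-r^2}>0$ on $(0,1)$. It therefore changes sign exactly once, at $r^\star$. ∎

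## V. Discussion

For a fixed $\rho_0$ and a reference correlation of the opposite sign close to $\pm1$, threshold functions take over the role that level-$k$ functions play in [4]. Majority is exactly optimal for the one function problem when $n$ is odd and the noise is polynomially small. A threshold is asymptotically optimal for both problems whenever $n\to\infty$ and $\varepsilon\to0$. The case $\rho_0=0$ is included. There $D(f)$ is the lautum information [19] between $f(X^n)$ and $Y^n$. In the range of Theorem 1, exchanging the two arguments of the divergence in the Courtade–Kumar problem thus changes the maximizer from a dictator to majority.

We have not computed the exponent $C(r)$. In particular, we do not claim that Theorem 1 covers the numerical example of [4]. It is natural to ask whether majority stays exactly optimal up to $\varepsilon$ of order $n^{-1/2}$, and whether a threshold is exactly optimal beyond that point.

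Correlations of the same sign need other methods. In that case the compression in Lemma 1 is no longer available, $F_f$ need not be increasing, and the two halfspaces arising from a threshold no longer give equality in (4). The one function problem for the Fisher information is also not addressed here.
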